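# When Categorized Estimates and Their Correlations Determine a Dose-Response Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Dose-response meta-analysis fits a curve to studies that report only a few exposure categories. Standard methods assign each category a dose or an exposure distribution, and use within-study correlations to improve precision. We show that the correlations can replace the assigned doses.

For covariate-adjusted linear regressions, matched-pair odds ratios and unadjusted odds ratios or relative risks, a three-category table with its covariance matrix gives one value of an integrand whose integral is the individual-data loss. Suppose that cutpoints are chosen independently of the study data, and that overlap and regularity conditions hold. Then the curve is identified whenever pairs of cutpoints have full support, although every study has its own unknown distribution of exposure and confounders. If the pairs have a density bounded below, $K$ studies estimate a curve of smoothness $s\ge1$ with squared error $O(K^{-2s/(2s+3)})$. For three-category matched studies and a bounded density, this rate is optimal at every study size. For multivariable logistic regression, large-sample tables recover weak effects to first order under boundedness conditions, and exact identification can fail.

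The correlations cannot be omitted. For any bound on the number of categories and any interior reference dose, we construct a U-shaped and a monotone curve whose large-sample counts, adjusted odds ratios and variances agree for every choice of cutpoints.

## 1 Introduction

A typical epidemiological study cuts a continuous exposure into a few categories. For each category it publishes counts, an adjusted estimate relative to a reference category, and a variance. To turn many such tables into a curve, the analyst must fill two gaps.

The first gap is the correlation between estimates from the same study. Greenland and Longnecker (1992), henceforth GL, and Hamling et al. (2008) approximate it through pseudo-counts. Johnson-Vázquez et al. (2024) showed that the GL pseudo-counts minimize a strictly convex entropic function, and studied the solvability of the Hamling equations. In this literature the correlations matter for efficiency and standard errors. The estimated curve is regarded as unbiased with or without them.

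The second gap is the dose that each category represents. Analysts use midpoints or means, fit a parametric exposure distribution (Shi and Copas, 2004; Takahashi and Tango, 2010), or average the curve over the category (Zheng et al., 2022). An error made here need not shrink as studies accumulate. Under covariate adjustment, even the exact category means give the wrong slope.

We show that filling the first gap exactly can close the second. Inverting the covariance matrix converts a table into scores and information entries that do not depend on where the other cutpoints were placed. These can be averaged over studies with different cutpoints, and the averages determine the convex loss of an individual-data analysis.

- **Recovery.** For linear regressions, matched pairs and unadjusted tables, we identify and estimate the curve with no model for the exposure or confounder distributions (Theorems 4.1 and 4.2). We assume overlap, regularity, and cutpoints that range over all pairs of doses independently of the study data. The last assumption excludes study-specific quantiles.
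- **Optimality.** For three-category matched studies the rate cannot be improved, even if every study is infinitely large (Theorem 4.3).
- **Necessity.** With an interior reference dose, large-sample tables without correlations can fail to distinguish harm from benefit (Theorem 5.1). For regression with covariates, coverage of all pairs of cutpoints is also necessary (Theorem 5.2).
- **Logistic regression.** With general covariates, large-sample tables recover weak effects to first order under boundedness conditions (Theorem 4.4). No method can be exact in general (Theorem 5.3).

Regression on an interval-valued variable is in general only partially identified (Manski and Tamer, 2002). The closest work we know is that of Chan et al. (2024). They restore point identification in parametric regressions by giving subsamples of one population different interval boundaries, and they work with individual records. Here the curve is nonparametric, each study has its own population, and only regression output is seen. Random thresholds also underlie interval censoring (Groeneboom and Wellner, 1992) and one-bit covariance estimation, where two thresholds recover a second moment (Dirksen et al., 2022). Lin and Zeng (2010) showed that estimates with their covariance matrices can match individual data when the studies fit the model of interest. Our studies fit step functions, which are misspecified. Kundu et al. (2019) combine reduced models using a reference sample of covariates, which we do not require.

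**Roadmap.** Section 2 shows the bias caused by assigned doses. Section 3 defines the models and explains what a table contains. Section 4 gives the convex formulation and its guarantees, and Section 5 gives the counter-examples. Proofs are in the Appendix.

## 2 Motivation for Avoiding Assigned Doses

Let $Y=\beta X+\gamma Z+\text{noise}$, where the confounder $Z$ equals $X$ plus independent noise. A study regresses $Y$ on $Z$ and indicators of the categories of $X$. Give the analyst the exact covariance matrix and the exact category means $\tilde X=\mathbb E[X\mid\text{category}]$.

The generalized least squares trend then equals the coefficient of $\tilde X$ in the regression of $Y$ on $(\tilde X,Z)$. Scale $X$ to have variance one, and put $v=\operatorname{Var}\tilde X$ and $t=\operatorname{Corr}(X,Z)^2$. After adjustment for $Z$, the covariance of $\tilde X$ with $X$ is $v-vt$, and its variance is $v-v^2t$. The trend therefore converges to
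$$
\beta\,\frac{1-t}{1-vt}.
$$
For a uniform exposure cut into thirds, $v=8/9$, and $t=3/4$ gives the limit $3\beta/4$. The covariate absorbs part of the effect of the exposure within categories. Every choice of cutpoints attenuates the slope, so averaging studies does not remove the bias.

## 3 Tables, Scores and Information

Exposures lie in $[0,1]$. The dose-response curve $f$ is Lipschitz, with $f(0)=0$. Table 1 collects the notation.

*Table 1: Notation.*

| Symbol | Definition |
|---|---|
| $K$, $m$ | number of studies; size of a study |
| $c_1<\dots<c_n$ | cutpoints of a study, defining categories $0,\dots,n$ |
| $\chi_c(x)$ | the indicator $\mathbf 1\{x>c\}$ |
| $L$, $V$, $\Sigma$ | reported estimates, their variances, their covariance matrix |
| $\theta_j$ | $L_j-L_{j-1}$, with $L=0$ at the reference category |
| $\Delta$ | the triangle $\{(c,c'):0<c<c'<1\}$ |
| $\sigma(t)$ | $1/(1+e^{-t})$ |
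| $\lVert g\rVert$ | $L^2[0,1]$ distance from $g$ to the constants |

### 3.1 Two models

In each model a study has a *score* $u(c)$ and an *information kernel* $\Gamma(c,c')$. Both are functions of its individual data and are defined without reference to its cutpoints.

**Model L (linear regression).** Given the study's characteristics and design, the outcome vector $Y$ has mean $f(X)+Z\gamma$. The covariates $Z$ include an intercept. They and $\gamma$ may differ between studies. Errors may be correlated, so a mean-zero random effect on the curve is allowed. Let $P$ be the projection orthogonal to the columns of $Z$, and set
$$
u(c)=\frac{\chi_c(X)^\top PY}{m},\qquad \Gamma(c,c')=\frac{\chi_c(X)^\top P\chi_{c'}(X)}{m},\qquad \Phi(t)=\frac{t^2}{2}.
$$

**Model P (pairs).** A study has a random measure $\mu$ of mass at most one on pairs $(x,x')$, where $x$ is the exposure of a case and $x'$ that of a comparison subject. We assume
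$$
\mathbb E\mu(dx,dx')=e^{f(x)}\nu(dx,dx')\quad\text{for some symmetric measure }\nu. \tag{1}
$$
For $c<c'$, set
$$
u(c)=\int\{\chi_c(x)-\chi_c(x')\}\,d\mu,\qquad \Gamma(c,c')=\mu\{\min(x,x')\le c,\ \max(x,x')>c'\},
$$
and let $\Phi(t)=2\log\cosh(t/2)$.

Condition (1) holds for a matched-pair study with log odds ratio curve $f$, when $\mu$ is the empirical law of its $m$ pairs. Indeed, within a matching stratum the exposure law of cases is proportional to $e^f$ times that of controls. It also holds for an unmatched study with one or more strata, when each case-control pair in a stratum of size $N$ has weight $1/(mN)$. Pairing cases with all subjects in their stratum gives the same for relative risks. Pairwise comparison is a standard way to remove nuisance distributions (Liang and Qin, 2000).

### 3.2 What a table contains

We need only three numbers from each study. For two of its cutpoints $c<c'$, these are
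$$
T(c,c')=\big(u(c),\,u(c'),\,\Gamma(c,c')\big).
$$

In Model L, let $\hat\tau^2$ be the reported residual variance, and let $\Sigma_\theta$ be the covariance matrix of $\theta$ computed from $\Sigma$. The normal equations give
$$
\big[\Gamma(c_i,c_j)\big]=\frac{\hat\tau^2}{m}\Sigma_\theta^{-1},\qquad \big[u(c_j)\big]=\frac{\hat\tau^2}{m}\Sigma_\theta^{-1}\theta. \tag{2}
$$

In Model P, let $W_{il}$ be the mass of pairs with the case in category $i$ and the comparison subject in category $l$. Put $S=W+W^\top$ and $F_i=\sum_l(W_{il}-W_{li})$. Then, for $i<j$,
$$
u(c_j)=\sum_{l\ge j}F_l,\qquad \Gamma(c_i,c_j)=\sum_{a<i,\ b\ge j}S_{ab}. \tag{3}
$$
For matched pairs, the information matrix $J$ and the likelihood equations of conditional logistic regression are
$$
J_{il}=-mS_{il}\,\sigma'(L_i-L_l)\quad(i\ne l),\qquad F_i=\sum_lS_{il}\tanh\frac{L_i-L_l}{2}. \tag{4}
$$
The rows of $J$ sum to zero, and deleting its reference row and column leaves $\Sigma^{-1}$. So $(L,\Sigma,m)$ determines $T$.

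As an illustration, let 250 pairs give odds ratios 2 and 4 relative to the lowest category, with $\Sigma=\frac1{440}\begin{pmatrix}24&15\\15&30\end{pmatrix}$. Equation (4) gives $m(S_{01},S_{02},S_{12})=(60,50,60)$, and (3) gives $T=(0.2,0.2,0.2)$.

For an unadjusted study, $W$ is a product of category counts, which the GL method returns exactly from crude estimates and margins. A study with several unmatched strata must report $W$, its table of Mantel–Haenszel cross-products.

The triple $T$ is defined even when the fit does not exist, for example when a category is empty. We assume that such a study supplies $T$ directly.

### 3.3 Assumptions

Each study has at least two cutpoints. If it has more, we select a pair at random. Write $\bar T=\mathbb ET$ and $\bar\Gamma=\mathbb E\Gamma$, where the expectation includes the draw of the study. Define
$$
B(g)=2\iint_\Delta g'(c)g'(c')\bar\Gamma(c,c')\,dc\,dc'.
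$$
This equals $\mathbb E[|Pg(X)|^2/m]$ in Model L and $\mathbb E\int(g(x)-g(x'))^2d\mu$ in Model P.

- **(A1) Independent cutpoints.** Studies are independent and identically distributed, and the cutpoints of each study are independent of its data.
- **(A2) Overlap.** For some $\lambda>0$, $B(g)\ge\lambda\|g\|^2$ for all Lipschitz $g$.
- **(A3) Regularity.** The function $\bar T$ is $\Lambda$-Lipschitz, and each coordinate of each $T(c,c')$ has sub-Gaussian norm at most $\Lambda$.

The population and size of a study are part of the random draw, so (A1) allows them to vary freely. Assumption (A2) says that, on average over studies, the confounders do not nearly determine any nonconstant function of the exposure. No single study needs to cover the exposure range.

## 4 Convex Formulation of the Pooled Analysis

### 4.1 Identification

For a Lipschitz curve $g$ and a function $T=(T_1,T_2,T_3)$ on $\Delta$, define
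$$
\mathcal L(g;T)=\iint_\Delta\Big\{\Phi''\big(g(c')-g(c)\big)g'(c)g'(c')\,T_3-g'(c)\,T_1-g'(c')\,T_2\Big\}\,dc\,dc'. \tag{5}
$$
A table gives the value of this integrand at its own pair of cutpoints, for every $g$.

**Theorem 4.1.** *For any one study, up to a term not depending on $g$,*
$$
\mathcal L(g;T)=\frac{|P(Y-g(X))|^2}{2m}\ \text{ in Model L},\qquad \mathcal L(g;T)=2\int\log\big(1+e^{g(x')-g(x)}\big)\,d\mu\ \text{ in Model P}.
$$
*Under (A2) and (A3), $\mathcal L(\cdot\,;\bar T)$ is convex, and $f$ is its unique Lipschitz minimizer vanishing at $0$. If (A1) also holds and the pair of cutpoints has full support in $\Delta$, then the law of $(c,c',T(c,c'))$ determines $f$.*

The proof is in Section 7.1.

### 4.2 Estimation

For $s\ge1$, let $\mathcal F(s,R)$ be the following Hölder class. Its members vanish at $0$, their derivatives of order below $s$ are bounded by $R$, and the derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s+1-\lceil s\rceil$ and constant $R$.

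Let $\mathcal G$ be the set of continuous piecewise polynomials $g$ of degree at most $\lceil s\rceil$ on $D$ equal pieces, with $g(0)=0$ and $\|g'\|_\infty\le R_1$. We take $R_1=C_sR$ for a large enough constant $C_s\ge1$. Piecewise Lagrange interpolation then places every $f\in\mathcal F(s,R)$ within $C_sRD^{-s}$ of $\mathcal G$ in the supremum norm.

> **Algorithm 1: Pooling without assigned doses**
>
> **Require:** the pair of cutpoints and the triple $T$ of each study.
>
> 1. Cut $\Delta$ into cells with a square grid of mesh $1/M$, where $M=\lfloor\sqrt K/\log K\rfloor$.
> 2. On each cell, let $\hat T$ be the average triple of the studies whose pair lies in that cell, or zero if there are none.
> 3. Return any stationary point $\hat f$ of $\mathcal L(\cdot\,;\hat T)$ on $\mathcal G$.

Stationarity means that the directional derivative $\mathcal L'(\hat f;\hat T)[g-\hat f]$ is nonnegative for all $g\in\mathcal G$. The algorithm does not use the law of the cutpoints. Noise can make the pooled loss nonconvex, but the guarantee below covers every stationary point, in the manner of Loh and Wainwright (2015).

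**Theorem 4.2.** *In Model L or P, assume (A1)–(A3), $f\in\mathcal F(s,R)$ and $K\ge3$. Suppose that the pair of cutpoints has a density at least $\pi_0>0$ on $\Delta$. Then*
$$
\mathbb E\|\hat f-f\|^2\le C\Big\{\min_{g\in\mathcal G}\|g-f\|_\infty^2+\frac{D^2(D+\log^2K)}{K}\Big\},
$$
*where $C$ depends only on $s,R,\lambda,\Lambda,\pi_0$. In particular, $D\asymp K^{1/(2s+3)}$ gives $\mathbb E\|\hat f-f\|^2=O(K^{-2s/(2s+3)})$.*

The proof is in Section 7.2. For a linear trend, $D=1$ gives squared error $O(\log^2K/K)$.

### 4.3 Optimality

**Theorem 4.3.** *Fix $s\ge1$, $R>0$, $\lambda\le1/8$, and $\Lambda$ above an absolute constant. Consider $K$ matched case-control studies of $m$ pairs each. Each has exactly two cutpoints, drawn from a known density at most $\pi_1$. Every estimator based on the cutpoints and the complete $3\times3$ tables of pairs satisfies*
$$
\sup\mathbb E\|\hat f-f\|^2\ge c\,K^{-2s/(2s+3)}.
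$$
*The supremum is over $f\in\mathcal F(s,R)$ and laws of studies satisfying (A1)–(A3). The constant $c>0$ depends only on $s,R,\pi_1$. The bound also holds if every study reports its exact cell probabilities.*

The proof is in Section 7.3. In this setting the minimax rate is set by the number of studies alone.

### 4.4 Multivariable-adjusted odds ratios

A *limiting table* is the output of a regression fitted to an entire study population. It consists of the joint law of category and outcome, the minimizer $L$ of the expected loss, and the model-based covariance matrix $\Sigma$ scaled to $m=1$. These are the large-sample limits of the published numbers. The results for Model L apply to limiting tables, with expectations in place of averages over subjects.

Suppose now that, in each study,
$$
\operatorname{logit}\Pr(Y=1\mid X,Z)=\rho f(X)+\gamma^\top Z,
$$
where $Z$ includes an intercept and $\rho\in(0,1]$ sets the size of the effect. Let $w=\operatorname{Var}(Y\mid X,Z)$. Let $r_wg$ be the residual of $g(X)$ after $w$-weighted least squares on $Z$, and put $B_w(g,h)=\mathbb E[w\,r_wg\,r_wh]$ within the study. Define $T$ from $u(c)=B_w(\chi_c,f)$ and $\Gamma(c,c')=B_w(\chi_c,\chi_{c'})$.

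**Theorem 4.4.** *Let this $T$, the curve $f$ and the cutpoints satisfy the assumptions of Theorem 4.2. Suppose that in every study the true and fitted linear predictors are bounded by $\Lambda$, and that $\|b^\top Z\|_{L^\infty}\le\Lambda\|b^\top Z\|_{L^2}$ for all $b$.*

*Run Algorithm 1 on the limiting tables with $\Phi(t)=t^2/2$, using $\Sigma_\theta^{-1}$ for $\Gamma$ and $\Sigma_\theta^{-1}\theta/\rho$ for $u$. With $D=\lceil\min(K^{1/(2s+3)},\rho^{-1/(s+1)})\rceil$,*
$$
\mathbb E\|\hat f-f\|^2\le C\big(K^{-2s/(2s+3)}+\rho^{2s/(s+1)}\big),
$$
*where $C$ depends only on $s,R,\lambda,\Lambda,\pi_0$.*

The proof is in Section 7.4. Thus $\rho\hat f$ estimates the log odds ratio curve with vanishing relative error as $K\to\infty$ and $\rho\to0$. The relative bias in Section 2, by contrast, does not depend on the size of the effect.

## 5 Failure of Identification

Call a population *regular* if it has the following properties.

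- It follows a linear or logistic model exactly, with a smooth curve and finitely many bounded covariates, including an intercept.
- The exposure has a bounded density.
- For some $\lambda>0$, $\min_\gamma\mathbb E(g(X)-\gamma^\top Z)^2\ge\lambda\|g\|^2$ for all $g\in L^2[0,1]$.

Individual data identify the curve of a regular population. In the linear case its limiting tables satisfy (A2) and (A3).

### 5.1 Missing correlations

**Theorem 5.1.** *Fix $n\ge1$, a dose $x_0\in(0,1)$, and either linear or logistic regression. Let the reference category be the one containing $x_0$. There are smooth curves $f_+$ and $f_-$ with the following properties.*

1. *On $[0,x_0]$ they agree, and are nonincreasing and nonconstant. On $[x_0,1]$, $f_+$ is nondecreasing, $f_-$ is nonincreasing, and neither is constant.*
2. *For each $\rho>0$, there are regular populations with curves $\rho f_+$ and $\rho f_-$ whose limiting tables have the same counts, estimates $L$ and variances $V$, for every set of at most $n$ cutpoints.*

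The GL and Hamling methods use only these numbers, so they return the same output for both populations. So does any other reconstruction from the table. In the linear case, Theorem 4.1 shows that the true correlations separate the two curves when $n\ge2$.

The theorem concerns limiting values. It does not rule out learning correlations from the sampling fluctuations of many studies of one population.

### 5.2 Missing pairs of cutpoints

**Theorem 5.2.** *Fix $n\ge1$, a nonempty open set $U\subset\Delta$, and either linear or logistic regression. There are regular populations with different curves whose limiting tables, including $\Sigma$, agree for every set of at most $n$ cutpoints having no pair in $U$.*

Hence full support is necessary as well as sufficient for identification from limiting tables in Model L. In particular, two categories per study do not suffice.

### 5.3 Exact recovery in logistic regression

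**Theorem 5.3.** *For every $n\ge1$, there are regular logistic populations with different curves whose limiting tables, including $\Sigma$, agree for every set of at most $n$ cutpoints.*

Some error term that does not vanish with $K$ is therefore unavoidable in this model. We do not claim that the power of $\rho$ in Theorem 4.4 is sharp. The three theorems of this section are proved in Sections 7.5 and 7.6.

## 6 Conclusion

Within-study correlations affect whether a dose-response curve can be learned at all. In Models L and P, with overlap and independently varying cutpoints, they remove the need for assigned doses. Without them, limiting tables can be the same for a U-shaped curve and a monotone one.

For a prospective meta-analysis, the results suggest randomizing the cutpoints across studies and collecting the covariance matrices. Harmonized cutpoints fall under Theorem 5.2. For an existing literature, (A1) is a substantive assumption.

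Two questions remain open. One is the optimal rate with four or more categories. The other is whether variances alone identify the curve in Model L when the lowest category is always the reference.

## 7 Appendix

### 7.1 Proof of Theorem 4.1

For integrable $h$ we have $\iint_\Delta\{h(c)+h(c')\}=\int_0^1h$. The last two terms of (5) therefore integrate to $-\int g'u$. We also have $g(x)=g(0)+\int g'(c)\chi_c(x)\,dc$.

In Model L, $P$ annihilates constants, so
$$
\mathcal L(g;T)=\frac{|Pg(X)|^2}{2m}-\frac{g(X)^\top PY}{m}.
$$
This is the first identity.

In Model P, $\Phi$ is even and $\Phi(0)=\Phi'(0)=0$. For $x<x'$, integrating first in $c'$ and then in $c$ gives
$$
\iint_{x\le c<c'<x'}\Phi''\big(g(c')-g(c)\big)g'(c)g'(c')=\int_x^{x'}\Phi'\big(g(x')-g(c)\big)g'(c)\,dc=\Phi\big(g(x')-g(x)\big).
$$
By Fubini's theorem, $\mathcal L(g;T)=\int\{\Phi(t)-t\}\,d\mu$ with $t=g(x)-g(x')$. Since $\Phi(t)-t=2\log(1+e^{-t})-2\log2$, the second identity follows. The same calculation with $t^2/2$ in place of $\Phi$ gives the formula for $B$ in Section 3.3.

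Write $\ell=\mathcal L(\cdot\,;\bar T)$. In Model L, $\ell'(f)=0$ because $P(Y-f(X))$ has conditional mean zero. In Model P, (1) gives
$$
\ell'(f)[\psi]=-2\int\frac{e^{f(x)+f(x')}}{e^{f(x)}+e^{f(x')}}\{\psi(x)-\psi(x')\}\,d\nu=0,
$$
because the integrand is antisymmetric.

The second derivative of $\ell$ at $g$ in direction $\psi$ is $B(\psi)$ in Model L. In Model P it is $\mathbb E\int\Phi''(g(x)-g(x'))(\psi(x)-\psi(x'))^2d\mu$. Let $g_1,g_2$ have Lipschitz constants at most $R_1$, and put $\kappa=\Phi''(R_1)>0$. Using the Cauchy–Schwarz inequality and $B(g)\le4\|g\|_\infty^2$, we obtain
$$
\big(\ell'(g_1)-\ell'(g_2)\big)[g_1-g_2]\ge\kappa B(g_1-g_2),\qquad
\big|\big(\ell'(g_1)-\ell'(g_2)\big)[\psi]\big|\le2\|g_1-g_2\|_\infty B(\psi)^{1/2}. \tag{6}
$$
This holds for every $R_1$. Together with (A2), it gives convexity and uniqueness.

Finally, under (A1) the conditional mean of the reported triple given $(c,c')$ is $\bar T(c,c')$. A continuous function is determined by its values almost everywhere for a law of full support. So the reports determine $\bar T$, and hence $f$. ∎

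### 7.2 Proof of Theorem 4.2

**Step 1: the gradient.** Write $[g]=g(c')-g(c)$. Then $\mathcal L'(g;T)[\psi]=\langle k_{g,\psi},T\rangle$ in $L^2(\Delta;\mathbb R^3)$. The first two coordinates of $k_{g,\psi}$ are $-\psi'(c)$ and $-\psi'(c')$, and the third is
$$
\Phi''([g])\{\psi'(c)g'(c')+g'(c)\psi'(c')\}+\Phi'''([g])\,[\psi]\,g'(c)g'(c').
$$
The derivatives of $\Phi$ of orders two to four are bounded, and $|[\psi]|\le\|\psi'\|_2$. Hence, for $g,g_1,g_2\in\mathcal G$,
$$
\|k_{g,\psi}\|_2\le C\|\psi'\|_2,\qquad \|k_{g_1,\psi}-k_{g_2,\psi}\|_2\le C\|g_1'-g_2'\|_\infty\|\psi'\|_2. \tag{7}
$$
Let $\Xi$ be the supremum of $|\langle k_{g,\psi},\hat T-\bar T\rangle|$ over $g\in\mathcal G$ and $\psi\in\operatorname{span}\mathcal G$ with $\|\psi'\|_2\le1$.

**Step 2: a bound on $\Xi$.** There are at most $K$ cells $Q$, each of area $|Q|\ge1/(2M^2)$. Let $n_Q$ count the studies in $Q$. Let $\mathcal E$ be the event that $n_Q\ge\pi_0K|Q|/2$ for every $Q$. Chernoff's inequality gives
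$$
\Pr(\mathcal E^c)\le K\exp(-\pi_0\log^2K/16)\le C/K.
$$

Condition on all cutpoints, suppose that $\mathcal E$ holds, and let $T^\circ$ be the conditional mean of $\hat T$. By (A1) and (A3), $\|T^\circ-\bar T\|_\infty\le C/M$.

For any $k$, the variable $\langle k,\hat T-T^\circ\rangle$ is a sum of independent centered sub-Gaussian terms, one for each study. Its squared sub-Gaussian norm is at most
$$
C\sum_Q\frac1{n_Q}\Big|\int_Qk\Big|^2\le C\sum_Q\frac{|Q|}{n_Q}\int_Q|k|^2\le\frac{C\|k\|_2^2}{K}.
$$
By (7) and linearity in $\psi$, the process $\langle k_{g,\psi},\hat T-T^\circ\rangle$ has sub-Gaussian increments with constant $C/\sqrt K$ in the metric $\|g_1'-g_2'\|_\infty+\|\psi_1'-\psi_2'\|_2$. It vanishes at $\psi=0$.

The index set is a product of two balls, each in a normed space of dimension $\lceil s\rceil D$. Its covering numbers are therefore at most $(1+C/\epsilon)^{2\lceil s\rceil D}$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the second moment of the supremum by $CD/K$. Adding the bias, we obtain
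$$
\mathbb E[\Xi^2\mathbf 1_{\mathcal E}]\le C(D+\log^2K)/K. \tag{8}
$$

**Step 3: stationary points.** Let $g^*\in\mathcal G$ minimize $\|g-f\|_\infty$, and put $\psi=\hat f-g^*$. Stationarity gives $\mathcal L'(\hat f;\hat T)[\psi]\le0$, so $\ell'(\hat f)[\psi]\le\Xi\|\psi'\|_2$. By (6) and $\ell'(f)=0$,
$$
\kappa B(\psi)\le\ell'(\hat f)[\psi]-\ell'(g^*)[\psi]\le\Xi\|\psi'\|_2+2\|g^*-f\|_\infty B(\psi)^{1/2}.
$$
Norms on polynomials of fixed degree are equivalent. Rescaling to each piece gives $\|\psi'\|_2\le CD\|\psi\|$. With (A2), it follows that
$$
\|\psi\|\le C\big(D\,\Xi+\|g^*-f\|_\infty\big).
$$
On $\mathcal E$ we apply (8). On $\mathcal E^c$ we use $\|\hat f-f\|\le2R_1$. ∎

### 7.3 Proof of Theorem 4.3

We perturb the curve by small bumps, and change the confounding so that most tables do not register them. Variation between study populations then masks the remaining signal.

**The curves.** Take disjoint closed intervals of length $1/20$: the intervals $E_1,E_2,H,E_3,E_4$ in this order in $(0,\frac12)$, and $J_1,J_2$ in $(\frac12,1)$. For a small $y>0$ depending on $s$ and $R$, choose a smooth $f_0\in\mathcal F(s,R/2)$ with
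$$
f_0=0\text{ on }E_1\cup H\cup E_3,\qquad f_0=y\text{ on }E_2\cup E_4\cup J_2,\qquad f_0=-y\text{ on }J_1.
$$
Put $y_1=-y$ and $y_2=y$.

Split $H$ into $N=\lceil K^{1/(2s+3)}\rceil$ pieces $H_r$ of length $h$, with centers $x_r$. Let $\psi\ne0$ be smooth, odd and supported in $(-\frac12,\frac12)$, and put $\psi_r(x)=\psi((x-x_r)/h)$. For $\omega\in\{\pm1\}^N$, set
$$
f_\omega=f_0+\epsilon\sum_r\omega_r\psi_r,\qquad \epsilon=c_0h^s.
$$
For small $c_0$, these curves lie in $\mathcal F(s,R)$.

**The studies.** Each study draws four independent variables $\zeta_{aj}$, $a,j\in\{1,2\}$, with density $4\cos^2(2\pi t)$ on $[-\frac14,\frac14]$. Define functions $q_1,q_2$ on $[0,1]$ as follows.

- For $j=1,2$, let $q_a=\frac12+\zeta_{aj}$ on $E_j$ and $q_a=\frac12-\zeta_{aj}$ on $E_{j+2}$.
- On $H$, let $q_1,q_2$ solve
$$
q_1+q_2=1,\qquad q_1\sigma(f_\omega-y_1)+q_2\sigma(f_\omega-y_2)=\tfrac12. \tag{9}
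$$
- Elsewhere, let $q_a=\frac12$.

The solution of (9) is a smooth function of $f_\omega(x)$ and equals $(\frac12,\frac12)$ when $f_\omega(x)=0$. So for small $c_0$ we have $q_a\in[\frac14,\frac34]$ everywhere. Also $\int(q_1+q_2)=1$.

To form a matching stratum, draw $(a,x)$ with density $q_a(x)$, and draw $x'$ uniformly from $J_a$. The control has exposure $x$ or $x'$ with equal probability. Independently, the case has exposure $x$ with probability $\sigma(f_\omega(x)-y_a)$, and $x'$ otherwise. This is a matched case-control study with log odds ratio curve $f_\omega$. It satisfies
$$
B(g)=\tfrac12\mathbb E\big(g(x)-g(x')\big)^2\ge\tfrac18\|g\|^2.
$$
The triples and the marginal exposure densities are bounded by absolute constants, so (A3) holds.

**The tables.** Given $\zeta$, let $W_{il}$ be the probability that the case's exposure lies in category $i$ and the other point of $\{x,x'\}$ lies in category $l$. The cell probabilities of the study are
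$$
\tfrac12W_{il}+\tfrac12\mathbf 1\{i=l\}\sum_jW_{ij}.
$$
The observed table is a multinomial sample from these. It therefore suffices to prove the bound when $W$ is observed.

Let $p(x)\in\mathbb R^4$ have coordinates $q_a(x)\sigma(\pm(f_\omega(x)-y_a))$. Given the cutpoints, $W$ is a fixed linear function of the integrals of $p$ over the three categories. Changing the sign of $\omega_r$ reflects $p$ within $H_r$ and changes nothing else. There are three cases.

1. *Neither cutpoint lies in $H_r$.* The three integrals, and hence $W$, are unchanged.
2. *Both cutpoints are at most $\frac12$.* Then $J_1$ and $J_2$ lie in the top category, so $W$ depends on $p$ only through its two sums over $a$. By (9), both sums equal $\frac12$ on $H$. Again $W$ is unchanged.
3. *We have $c\in H_r$ and $c'>\frac12$.* This has probability at most $\pi_1h$.

In the third case, the integrals of $p$ over $[0,1]$ and over $(c',1]$ depend on neither $\omega_r$ nor $\zeta$. So $W$ is a fixed function of
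$$
\int_0^cp=v_\omega+A\zeta.
$$
The matrix $A$ has one $2\times2$ block for each $a$, with determinant $\{\sigma(-y_a)-\sigma(y-y_a)\}/400\ne0$. Changing $\omega_r$ moves $v_\omega$ by at most $C\epsilon h$, which is equivalent to shifting $\zeta$ by at most $C\epsilon h$. The square root of the density of $\zeta$ is Lipschitz and compactly supported. Thus the squared Hellinger distance between the two laws of $W$ is at most $C\epsilon^2h^2$.

**The risk.** Over $K$ studies, the squared Hellinger distance between hypotheses that differ in one sign is at most $CK\pi_1\epsilon^2h^3$. This is at most one for small $c_0$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ gets at least $cN$ signs wrong in expectation, for some $\omega$.

Estimate $\omega_r$ by the sign of $\int(\hat f-f_0)\psi_r$. The $\psi_r$ are orthogonal to each other and to the constants. By Bessel's inequality, each wrong sign contributes at least $\epsilon^2h\|\psi\|_2^2$ to $\|\hat f-f_\omega\|^2$. Since $Nh=1/20$, the risk is at least a constant times $\epsilon^2\asymp K^{-2s/(2s+3)}$. ∎

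### 7.4 Proof of Theorem 4.4

Fix a study and its cutpoints. Let $\eta$ and $\hat\eta$ be the true and fitted linear predictors, and put $\hat w=\sigma'(\hat\eta)$. Both $w$ and $\hat w$ lie in $[\sigma'(\Lambda),\frac14]$. The condition on $Z$ then shows that $r_wg$ and $r_{\hat w}g$ are bounded by $C\|g\|_\infty$.

The excess logistic loss of $\hat\eta$ is at least $\sigma'(\Lambda)\,\mathbb E(\hat\eta-\eta)^2/2$. It is at most the excess loss of the competitor $\gamma^\top Z$, which is at most $\rho^2\|f\|_\infty^2/8$. Hence $\mathbb E(\hat\eta-\eta)^2\le C\rho^2$.

By the orthogonality of each residual to $Z$ under its own weight,
$$
|B_{\hat w}(g,h)-B_w(g,h)|=\big|\mathbb E[(\hat w-w)\,r_{\hat w}g\,r_wh]\big|\le C\rho\|g\|_\infty\|h\|_\infty. \tag{10}
$$
The matrix $\Sigma_\theta^{-1}$ is a Schur complement of the information matrix, with entries $B_{\hat w}(\chi_{c_i},\chi_{c_j})$.

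The likelihood equations give $\mathbb E[\{\sigma(\eta)-\sigma(\hat\eta)\}\,r_{\hat w}\chi_{c_j}]=0$. Substituting $\sigma(\eta)-\sigma(\hat\eta)=\hat w(\eta-\hat\eta)+O((\eta-\hat\eta)^2)$ yields
$$
(\Sigma_\theta^{-1}\theta)_j=\rho B_{\hat w}(\chi_{c_j},f)+O(\rho^2).
$$
With (10), this shows that the triple passed to the algorithm is bounded and lies within $C\rho$ of $T$.

The loss $\ell=\mathcal L(\cdot\,;\bar T)$ equals $B(g-f)/2$ plus a constant, so $\ell'(f)=0$ and (6) holds. The proof of Theorem 4.2 now applies with one change: $\|T^\circ-\bar T\|_\infty\le C(1/M+\rho)$. This adds $CD^2\rho^2$ to the risk bound, and the stated choice of $D$ gives the result. ∎

### 7.5 Proof of Theorems 5.1 and 5.2

We build a chain of covariates along which the effect of the exposure is passed. A region without a cutpoint breaks the chain.

**Regions and windows.** Take disjoint closed intervals $I_1,\dots,I_q\subset(0,1)$, called *regions*, with $q\ge2$.

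- For Theorem 5.1, let $q=n+1$, with $I_q$ to the right of $x_0$ and the other regions to its left.
- For Theorem 5.2, let $q=2$ and $I_1\times I_2\subset U$.

Let $\delta$ be the reciprocal of a large integer. We require that each region be longer than $3\delta$, and lie more than $n\delta$ from the other regions and, in Theorem 5.1, from $x_0$.

Let $\phi_r$ be a smooth monotone function that equals $-2$, $0$ and $2$ on three chosen subintervals of $I_r$. Its derivative is supported in $I_r$, more than $\delta$ from the endpoints. Take $\phi_q$ nondecreasing and the others nonincreasing, and set
$$
f_\pm=\phi_1+\dots+\phi_{q-1}\pm\phi_q.
$$
Subtracting $f_\pm(0)$ changes only the intercepts below.

The *windows* are the intervals $[j\delta/2,\ j\delta/2+\delta]\subset[0,1]$, for integers $j$. A window on which $\phi_r$ varies lies inside $I_r$. Consecutive windows overlap in half their length. Comparing the means of $g$ on consecutive windows therefore gives
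$$
\|g\|^2\le C_\delta\sum_{\text{windows}}\operatorname{Var}_{\text{window}}(g). \tag{11}
$$

**The populations.** The strata listed below are equally likely, and the regression includes an intercept for each. The other covariates are $Z_1,\dots,Z_{q+1}$, with default values $Z_1=0$ and $Z_{r+1}=\phi_r(X)$. Let $\xi,\xi'$ be independent random signs.

- *One stratum for each window.* The exposure is uniform on the window.
- *A source stratum.* The exposure is uniform on the subinterval where $\phi_1=0$. Independently, $Z_1=\xi$.
- *A link stratum for each $r\le q$.* Given the signs, the exposure is uniform on the subinterval of $I_r$ where $\phi_r=\xi+\xi'$. We add $\xi$ to $Z_r$ and subtract it from $Z_{r+1}$. Thus $Z_r$ is a constant plus $\xi$, and $Z_{r+1}=\xi'$.

This defines population $+$. Population $-$ differs only in link $q$, where $\xi$ is subtracted from $Z_q$ instead of added.

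In both populations, the true linear predictor $\eta$ is $-\rho\xi$ in the source and zero elsewhere. In the linear case, $Y$ is $\eta$ plus independent standard normal noise. Checking each stratum shows that
$$
\eta=\rho\{f_\pm(X)-Z_1-\dots-Z_q\mp Z_{q+1}\}.
$$
So the models hold exactly. The law of $(X,Y)$ is the same in both populations, so the counts agree.

To check regularity, let $\mathcal V$ be the sum over strata of the variances of $g(X)+\gamma^\top Z$. The source gives $\gamma_1^2\le\mathcal V$. In link $r$, conditioning on $X$ when $\phi_r(X)=0$ gives $(\gamma_r-\gamma_{r+1})^2\le2\mathcal V$. In link $q$ of population $-$, the difference is replaced by a sum. Hence $|\gamma|^2\le C\mathcal V$. Applying (11) to $g+\sum_r\gamma_{r+1}\phi_r$ then gives
$$
\|g\|^2+|\gamma|^2\le C\mathcal V. \tag{12}
$$

**The fitted model.** Fix at most $n$ cutpoints. The fitted predictor is a stratum intercept plus $\sum_c\theta_c\chi_c(X)+\gamma^\top Z$. Let $\mathcal R_\pm(\theta,\gamma)$ be the expected loss, minimized over the intercepts.

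By (12) the design has full rank, and $\eta$ is bounded. So $\mathcal R_\pm$ has a unique minimizer, at which its Hessian is positive definite. The matrix $\Sigma_\theta$ is the $\theta$-block of the inverse Hessian. In the linear case it is multiplied by the residual variance, which is determined by the minimum loss.

Call two cutpoints *neighbors* if they are within $\delta$. The *cluster* of $I_r$ consists of the cutpoints in $I_r$ and those joined to them by chains of neighbors. A chain has length at most $(n-1)\delta$, so the clusters are disjoint. Cutpoints in no cluster are *free*.

Each stratum contributes a term to $\mathcal R_\pm$ that involves only the coefficients whose regressors vary in that stratum.

| Stratum | Coefficients involved |
|---|---|
| window where no $\phi_r$ varies | cutpoints all in one cluster, or all free |
| window where $\phi_r$ varies | cutpoints in $I_r$, and $\gamma_{r+1}$ |
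| source | cutpoints in $I_1$, and $\gamma_1$ |
| link $r$ | cutpoints in $I_r$, and $\gamma_r,\gamma_{r+1}$ |

Outside the source, $\eta=0$. There the expected loss of a predictor value $t$ is $\log\cosh(t/2)$ or $t^2/2$, up to a constant. Each term other than the source is therefore unchanged when all its coefficients are negated. This gives three symmetries.

*(i) The two populations.* Let $G$ negate $\gamma_{q+1}$ and the coefficients of the cluster of $I_q$. In each stratum except link $q$, it negates all of the coefficients or none, and in the source it negates none. In link $q$ it negates all but $\gamma_q$, which has the same effect as negating $\gamma_q$ alone. Hence $\mathcal R_-=\mathcal R_+\circ G$. The minimum values agree, the minimizers are related by $G$, and the inverse Hessians are conjugate by $G$.

*(ii) A region without cutpoints.* Suppose that $I_r$ contains no cutpoint, for some $r<q$. Call a coefficient *upper* if it is $\gamma_j$ with $j>r$, or belongs to the cluster of $I_j$ with $j>r$. Each stratum except link $r$ involves only upper coefficients or none, and the source involves none. Link $r$ involves only $\gamma_r\xi+\gamma_{r+1}\xi'$, so its term is even in $\gamma_{r+1}$.

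Thus $\mathcal R_+$ is unchanged when all upper coefficients are negated. By uniqueness they vanish at the minimizer. The Hessian there is block diagonal between the upper coefficients and the rest.

*(iii) Free cutpoints.* These share no stratum with any other coefficient. The Hessian is therefore block diagonal between them and the rest.

**Comparing the tables.** In both theorems, some region contains no cutpoint. If $I_q$ is such a region, its cluster is empty. Then $G$ acts trivially on $\theta$, and the tables agree completely by (i). Otherwise (ii) applies. The coefficients of the cluster of $I_q$ vanish, so by (i) the estimates agree.

For Theorem 5.2, this remaining case has $r=1$, and the upper cutpoints are exactly the cluster of $I_2$. By (ii), their coefficients have zero covariance with those of all other cutpoints. So $G$ leaves $\Sigma_\theta$ unchanged.

For Theorem 5.1, each reported estimate is, up to sign, a sum of coefficients $\theta_c$ over cutpoints on one side of $x_0$. No coefficient on the left is negated by $G$. Every cutpoint on the right is either free or in the cluster of $I_q$, and by (iii) these two groups have zero covariance. So $G$ leaves every reported variance unchanged. ∎

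### 7.6 Proof of Theorem 5.3

Take an even $q\ge n+3$. Choose $q$ regions, functions $\phi_r$ and windows as in Section 7.5. The covariates are $Z_1,\dots,Z_q$ and the indicators of the following equally likely strata.

- *One stratum for each window.* The exposure is uniform on the window, and $Z_r=\phi_r(X)$. The true predictor is $\kappa_r\phi_r(X)$ if $\phi_r$ varies on the window, and zero if none does.
- *One extra stratum.* The exposure is uniform on an interval outside the regions. Independently, $Z$ is uniform on the sign vectors whose product is $\pm1$, according to the population. The true predictor is $a_\pm\sum_rZ_r$.

The extra stratum uses the classical parity example of limited independence: any $q-1$ coordinates of $Z$ are independent uniform signs. Both populations follow logistic models, with curves $\sum_r(\kappa_r-a_\pm)\phi_r$ up to constants. The extra stratum gives $|\gamma|^2\le\mathcal V$, so (12) holds and both are regular.

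**Choosing the constants.** Let $\mathbb E_\pm$ denote expectation in the extra stratum, and let $\mathbb E_0=(\mathbb E_++\mathbb E_-)/2$. Under $\mathbb E_0$, all $q$ signs are independent. Since $q$ is even, $Z$ and $-Z$ have the same law, so $\mathbb E_\pm Y=\frac12$. Moreover,
$$
\mathbb E_\pm\Big[Z_1\sigma\Big(a\sum_rZ_r\Big)\Big]=\mathbb E_0\Big[Z_1\sigma\Big(a\sum_rZ_r\Big)\Big]\pm\mathbb E_0\Big[Z_2\cdots Z_q\,\sigma\Big(a\sum_rZ_r\Big)\Big].
$$
The first term is $a/4+O(a^3)$. The second expectation is $\sigma^{(q-1)}(0)a^{q-1}+O(a^q)$. Its leading coefficient is nonzero, because every odd Taylor coefficient of $\tanh$ is nonzero. So for small $t>0$ there are $a_+\ne a_-$ such that $\mathbb E_\pm[YZ_r]=t$ for every $r$. The two curves then differ.

Drop the common stratum weight from the loss. If $I_r$ contains no cutpoint, the windows where $\phi_r$ varies contribute a convex function $h_r(\gamma_r)$, after minimizing over their intercepts. It satisfies
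$$
h_r'(0)=-\sum_{\text{those windows}}\operatorname{Cov}\big(\phi_r(X),\sigma(\kappa_r\phi_r(X))\big).
$$
As a function of $\kappa_r$, this vanishes at zero with nonzero derivative. For small $t$ we may therefore choose $\kappa_r$ so that $h_r'(0)=t$. None of these choices depends on the cutpoints. The law of $(X,Y)$ is the same in both populations.

**Comparing the tables.** Put $b(z)=\log(1+e^z)$. In the extra stratum, write the fitted predictor as $g(X)+\gamma^\top Z$, where the step function $g$ includes the intercept. The loss there is
$$
\mathbb E_\pm\,b\big(g(X)+\gamma^\top Z\big)-\tfrac12\mathbb Eg(X)-t\sum_r\gamma_r.
$$

Consider the unique minimizer of the average of the two total losses, in which $\mathbb E_0$ replaces $\mathbb E_\pm$. Suppose that $I_r$ contains no cutpoint. Then $\gamma_r$ enters only through $h_r(\gamma_r)-t\gamma_r$ and $\mathbb E_0b(g(X)+\gamma^\top Z)$. The first is convex with zero derivative at zero. The second is convex and even in $\gamma_r$. Hence $\gamma_r=0$ at the minimizer, and at most $n$ coordinates of $\gamma$ are nonzero.

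At this point, each entry of the gradient and Hessian of $\mathbb E_\pm b(g(X)+\gamma^\top Z)$ involves at most $n+2\le q-1$ coordinates of $Z$. Their law is the same under $\mathbb E_+$ and $\mathbb E_-$. So the two total losses have equal gradients, which must both vanish, and equal Hessians. The point therefore minimizes both losses, and the estimates and covariance matrices agree. ∎
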